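# A Quasi-Periodic Function without Critical Points and Applications to the Neumann Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every continuous almost periodic function on $\mathbb R^2$ has a local extremum. We then construct a $C^\infty$ function on $\mathbb R^3$ without critical points which, together with all its derivatives, is quasi-periodic in Bohr's sense with four frequencies. Both the dimension and the number of frequencies are least possible. We apply these results to the theorem of Costa and Gonçalves on Neumann problems with periodic potential. For almost periodic Lipschitzian potentials whose Hessian is bounded above by the first positive Neumann eigenvalue, that theorem holds for systems of $m$ equations if and only if $m\le2$.

## 1. Introduction

This paper is concerned with the role of periodicity in the problem

$$-\Delta u\in\partial G(u)+h(x)\ \text{ in }\Omega,\qquad \partial u/\partial n=0\ \text{ on }\partial\Omega, \tag{N}$$

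where $G:\mathbb R^m\to\mathbb R$ is Lipschitzian, $\partial G$ is its generalized gradient, and $h$ has mean value zero. Costa and Gonçalves [5, Proposition 6 and Theorem 8] solved (N) for $m=1$ and periodic $G$. They used periodicity to recover a weak Palais–Smale condition, by translating Ekeland sequences into a bounded set. The same device works for systems with periodic potentials (cf. [10]).

An almost periodic potential still permits such translations, up to arbitrarily small errors, so it is natural to ask whether (N) remains solvable. For $m=1$ an elementary argument shows that it does; see Habets, Serra and Tarallo [9] for scalar problems with oscillating potentials. For systems the question already contains a finite-dimensional one: *must a smooth almost periodic function on $\mathbb R^m$ have a critical point?*

The closest earlier result known to us is due to Spradlin [12], who constructed almost periodic functions of two or more variables with no local minimum. This rules out minimization but leaves maxima and saddle points. Nondegenerate critical points and their density have been studied by Gusein-Zade [8] and Zając [13]. Pelayo and Rezakhanlou [11] obtain fixed points of quasi-periodic symplectic maps for almost every phase, under regularity assumptions on the underlying torus. We have not found an answer to the question above in the literature.

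We show that the answer is yes for $m=2$ and no for $m\ge3$. The negative answer holds even when a single irrational frequency is added to a periodic function.

Section 2 contains the statements, Section 3 the applications to (N), and Section 4 the proofs of the results of Section 2. Several ingredients are borrowed. The counting argument in the plane is in the spirit of Burton and Keane [1] and of work on the level lines of quasi-periodic functions [7]. Cancelling pairs of rest points and pushing the remaining ones to infinity are classical devices of differential topology. Summing countably many Lyapunov functions goes back to Conley [4]. The difficulty is to carry out these operations without losing quasi-periodicity.

## 2. Framework and Main Results

A continuous function $f:\mathbb R^m\to\mathbb R$ is *almost periodic* if, for every $\varepsilon>0$, its *$\varepsilon$-almost periods*, the vectors $\tau$ with $\sup|f(\cdot+\tau)-f|\le\varepsilon$, form a relatively dense set. Such a function is bounded and uniformly continuous.

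Let $\mathbb T=\mathbb R/\mathbb Z$. We call $f$ *quasi-periodic with $d$ frequencies* if $f(x)=\mathbf f(\omega_1\cdot x,\dots,\omega_d\cdot x)$ for some $\omega_i\in\mathbb R^m$ and some continuous $\mathbf f:\mathbb T^d\to\mathbb R$. Quasi-periodic functions are almost periodic. Local extrema are not required to be strict.

**Theorem 1.** *Every almost periodic function on $\mathbb R^2$ has a local minimum or a local maximum.*

Fix any $\alpha\in\mathbb R^3$ such that $1,\alpha_1,\alpha_2,\alpha_3$ are linearly independent over $\mathbb Q$. Let $\mathcal Q$ be the space of $f\in C^\infty(\mathbb R^3)$ such that $f$ and each of its partial derivatives, of any order, has the form $\mathbf f(x,\alpha\cdot x)$ with $\mathbf f\in C(\mathbb T^4)$.

**Theorem 2.** *There exists $G\in\mathcal Q$ such that $\nabla G(x)\ne0$ for every $x\in\mathbb R^3$.*

**Corollary 3.** *In any dimension, a quasi-periodic function with at most three frequencies has a local extremum.*

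Indeed, if the frequencies are linearly independent over $\mathbb R$, the maximum is attained. Otherwise the function depends on at most two linear coordinates, and Theorem 1 applies.

*Remarks.* (1) By [12], neither alternative can be omitted from Theorem 1.

(2) The function on $\mathbb T^4$ that represents $G$ is smooth along the embedded copies of $\mathbb R^3$, but we obtain only continuity across them. We make no claim about smooth functions on $\mathbb T^4$, or about almost every phase. In particular there is no conflict with [11].

## 3. Applications

Let $\Omega\subset\mathbb R^N$ be a bounded connected smooth domain, and let $\lambda_2$ be the first positive eigenvalue of $-\Delta$ with Neumann conditions. Let $G:\mathbb R^m\to\mathbb R$ be Lipschitzian, and let $h\in L^2(\Omega;\mathbb R^m)$ satisfy $\int_\Omega h=0$. A *solution* of (N) is a function $u\in H^2(\Omega;\mathbb R^m)$ satisfying the boundary condition and, almost everywhere, the inclusion. The associated functional is

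$$\Phi(u)=\frac12\int_\Omega|\nabla u|^2-\int_\Omega G(u)-\int_\Omega h\cdot u,\qquad u\in H^1(\Omega;\mathbb R^m).$$

Every generalized gradient of $u\mapsto\int G(u)$, on $L^2$ or on $H^1$, is a function with values in $\partial G(u(x))$ a.e. ([3, Theorem 2.7.5] and [2, Theorem 2.2]). By elliptic regularity, $0\in\partial\Phi(u)$ therefore implies that $u$ solves (N).

We shall use the one-sided condition

$$G(u)-\tfrac12\lambda_2|u|^2\ \text{ is concave}, \tag{G}$$

which allows $\nabla G$ to be discontinuous.

**Theorem 4.** *Let $G$ be Lipschitzian and almost periodic. Then (N) has a solution if $m=1$. It also has a solution if $m=2$ and either (G) holds or $h=0$.*

*Proof.* Let $X_0$ be the space of $H^1$ functions of mean zero. For $c\in\mathbb R^m$ put

$$\varphi(c)=\min_{v\in X_0}\Phi(c+v).$$

The minimum exists because $G$ is bounded and $\Phi$ is weakly lower semicontinuous. Since

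$$|\varphi(c+\tau)-\varphi(c)|\le|\Omega|\sup|G(\cdot+\tau)-G|,$$

the function $\varphi$ is almost periodic. A local minimum of $\varphi$ yields a local minimum of $\Phi$, hence a solution. If $m=1$ such a minimum exists, since otherwise $\varphi$ would be strictly monotone on a half-line.

Let $m=2$ and assume (G). By Theorem 1 we may suppose that $\varphi$ has a local maximum at some $c_0$. Poincaré's inequality and (G) show that

$$\widetilde\Phi(c+v)=\Phi(c+v)+\tfrac12\lambda_2|\Omega|\,|c-c_0|^2$$

is convex. Hence $\widetilde\varphi(c)=\varphi(c)+\frac12\lambda_2|\Omega||c-c_0|^2$ is convex too. Near $c_0$ we have $\widetilde\varphi(c)\le\widetilde\varphi(c_0)+O(|c-c_0|^2)$. So the only subgradient of $\widetilde\varphi$ at $c_0$ is $0$, and $c_0$ minimizes $\widetilde\varphi$.

Thus $\widetilde\Phi$ has a minimizer $u_0$ with mean $c_0$. The smooth function $\widetilde\Phi-\Phi$ has zero derivative at $u_0$, so $0\in\partial\Phi(u_0)$.

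Finally, if $m=2$ and $h=0$, a local extremum of $G$ is a constant solution. ∎

**Theorem 5.** *For every $m\ge3$ and every $\Omega$ as above there is a Lipschitzian $C^\infty$ potential $G$, quasi-periodic with four frequencies and satisfying (G), such that (N) with $h=0$ has no solution.*

*Proof.* Regard the function of Theorem 2 as a function of the first three coordinates of $\mathbb R^m$. Multiply it by a small positive constant so that $\kappa=\sup\|D^2G\|<\lambda_2$. If $u=c+v$ is a solution, with $v\in X_0$, then

$$\lambda_2\int_\Omega|v|^2\le\int_\Omega|\nabla v|^2=\int_\Omega\big(\nabla G(c+v)-\nabla G(c)\big)\cdot v\le\kappa\int_\Omega|v|^2 .$$

Hence $v=0$ and $\nabla G(c)=0$, which is impossible. ∎

*Remarks.* (3) In Theorem 5 the functional $\Phi$ is bounded below and has no critical value. So the condition $[\mathrm{PS}]^*_c$ of [5] fails at $c=\inf\Phi$.

(4) We do not know whether (G) can be dropped when $m=2$ and $h\neq0$.

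## 4. Proofs of the Main Results

### 4.1. Proof of Theorem 1

Suppose that $f$ is almost periodic on $\mathbb R^2$ and has no local extremum. Then all components of the sets $\{f>c\}$ are unbounded. Moreover:

$(*)$ if a closed curve has nonzero winding number about $z$, then $f\le f(z)$ at some point of the curve.

**Step 1: some set $\{f>c\}$ is disconnected.** Choose $x_0$, $z$ and $\varepsilon>0$ with $f(z)<f(x_0)-4\varepsilon$. Suppose that $O=\{f>f(x_0)-3\varepsilon\}$ is connected. Let every point of the plane lie within distance $L$ of an $\varepsilon$-almost period. The compact set

$$\{x:\ |x-x_0|\le3L,\ f(x)\ge f(x_0)-2\varepsilon\}$$

lies in a compact path-connected set $C\subset O$.

If $\tau,\tau'$ are $\varepsilon$-almost periods with $|\tau-\tau'|\le3L$, then $x_0+\tau'-\tau\in C$. So $x_0+\tau$ and $x_0+\tau'$ are joined in $C+\tau$, where $f>f(z)$. Chaining such paths along a large circle centered at $z$ contradicts $(*)$.

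**Step 2: a wall and a bridge.** Take $y_1,y_2$ in different components of such a set. Let $c$ be the supremum of $\min f$ over all paths from $y_1$ to $y_2$. Then $f(y_i)>c+5\delta$ for some $\delta>0$, and $y_1,y_2$ lie in different components of $\{f>c\}$.

Let $V$ be the component containing $y_1$, and let $V'$ be the component of $\mathbb R^2\setminus\overline V$ containing $y_2$. On $S=\partial V'$ we have $f=c$. Both $\overline{V'}$ and $\mathbb R^2\setminus V'$ are connected, so $S$ is connected by unicoherence of the plane.

Thus $S$ lies in one component $W$ of $\{f<c+\delta\}$. Points of $S$ are not local minima, so $W$ contains a point $z$ with $f(z)<c$. Choose:

- a polygonal arc $\beta$ from $y_1$ to $y_2$ with $\min_\beta f>f(z)$;
- a compact connected set $Z\subset W$ containing $z$ and $\beta\cap S$;
- a number $0<\varepsilon<\delta$ with $2\varepsilon<\min_\beta f-f(z)$.

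**Step 3: counting.** For large $R$ there are at least $c_1R^2$ $\varepsilon$-almost periods $\tau_j$ such that the sets $(\beta\cup Z)+\tau_j$ are pairwise disjoint and lie in $\{|x|<R\}$. Here $c_1>0$, and $c_2$ below, do not depend on $R$.

Consider the components of $\{f>c+3\delta\}$ that contain some point $y_i+\tau_j$. Each contains an unbounded component of $\{f>c+4\delta\}$ meeting $\{|x|<R\}$. By uniform continuity it contains a disc of fixed radius centered on $\{|x|=R\}$. So there are at most $c_2R$ such components. In each of them choose a finite polygonal tree containing all its points $y_i+\tau_j$.

The trees miss $S+\tau_j$ and $Z+\tau_j$, where $f<c+2\delta$. Hence $\beta+\tau_j$ contains a subarc $\beta_j$ that joins a tree outside $V'+\tau_j$ to a tree inside it, and meets the trees only at its ends. This subarc meets $S+\tau_j$, and therefore $Z+\tau_j$.

Contracting the trees gives a loopless planar multigraph with at most $c_2R$ vertices and at least $c_1R^2$ edges. A simple planar graph has at most three times as many edges as vertices. So, for large $R$, three of the arcs join the same two trees.

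These three arcs extend within the trees to a theta-shaped curve. The interior of one of them, say $\beta_j$, lies inside the Jordan curve $J$ formed by the other two branches. The connected set $Z+\tau_j$ meets $\beta_j$ and misses $J$, so $z+\tau_j$ is inside $J$. But on $J$ we have $f>f(z)+\varepsilon\ge f(z+\tau_j)$. This contradicts $(*)$. ∎

### 4.2. A quasi-periodic function on the lattice

The proof of Theorem 2 occupies the rest of the paper. We first construct a quasi-periodic function $r$ on $\mathbb Z^3$ that is constant along infinite trees. We then interpolate it to a function whose flat regions contain these trees. Finally we remove all critical points by pushing them to infinity along the trees.

From now on $|\cdot|$ is the maximum norm, or the corresponding operator norm, and $\|t\|=\operatorname{dist}(t,\mathbb Z)$. Put

$$s(n)=\alpha\cdot n \bmod 1\quad(n\in\mathbb Z^3),\qquad \mu(x)=\text{the median of }\|x_1\|,\|x_2\|,\|x_3\| .$$

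The map $s$ is injective with dense image. The function $\mu$ is periodic and $1$-Lipschitzian, with range $[0,\frac12]$. By a *coset* we mean a coset of $s(\mathbb Z^3)$ in $\mathbb T$.

A function $f$ on $\mathbb Z^3$ or $\mathbb R^3$ is *repetitive* if, for every bounded set $B$, we have $f(\cdot+n)=f$ on $B$ for all $n\in\mathbb Z^3$ with $\|s(n)\|$ sufficiently small. A set is repetitive if its indicator is. A map $\Psi$ of $\mathbb Z^3$ or $\mathbb R^3$ into itself is repetitive if $\Psi-\mathrm{id}$ is. Objects defined from repetitive data by translation-invariant local rules are repetitive.

An *arc set* is a set $s^{-1}(E)$, where $E$ is a finite union of arcs with endpoints outside $s(\mathbb Z^3)$. Arc sets are repetitive, and nonempty ones are relatively dense.

Two lattice points are *neighbors* if they differ by some $\pm e_i$. We write $d_A$ for the resulting path distance inside $A\subset\mathbb Z^3$. A *network* is a nonempty arc set $A$ such that $d_A(n,n')\le C|n-n'|$ on $A$ for some constant $C$.

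**Lemma 6.** *Let $A=s^{-1}(E)$ be a network, let $p\in\{4,5\}$, and put $J_i=[\frac i{2p},\frac{i+1}{2p}]$ for $0\le i<p$. Let $\rho$ be sufficiently large. Suppose that $k\in\mathbb Z^3$ and the real matrix $M$ satisfy*

$$M_{ij}\equiv k_i\alpha_j \pmod 1,\qquad |\rho M-I|\le\tfrac12 .$$

*Then there are a step function $\iota:E\to\{0,\dots,p-1\}$ and a finite set $T\subset\mathbb T$ such that:*

(a) *each $A_i=\{n\in A:\iota(s(n))=i\}$ is a network;*

(b) *$\operatorname{dist}(\mu(Mn),J_i)\le\frac1{100}$ for $n\in A_i$;*

(c) *every jump of $\iota$ has the form $t+s(\nu)$ with $t\in T\cup\partial E$ and $|M\nu|\le\frac1{100}$.*

*The elements of $T$ can be taken linearly independent over $\mathbb Q$ modulo the span of $1$, the $\alpha_j$, and any prescribed finite set of real numbers.*

By Kronecker's theorem, such $k$ and $M$ exist for every $\rho$. Note that $Mn\equiv s(n)k \pmod{\mathbb Z^3}$, that $|M|\le2/\rho$, and that $|M^{-1}|\le2\rho$.

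*Proof.* Choose $L\ge1$ such that every point of $\mathbb R^3$ is within $L$ of $A$ and $d_A(n,n')\le L|n-n'|$. Let $\gamma=1/(1000L)$. Let $J_i'$ be $J_i$ shortened by $\gamma$ at each end, and set

$$\Sigma_i=\{x:\mu(Mx)\in J_i'\}.$$

Different sets $\Sigma_i$ are at least $\gamma\rho$ apart, and every point is within $2\gamma\rho$ of their union.

Any $x,y\in\Sigma_i$ are joined in $\Sigma_i$ by a path of length at most $C_\rho(1+|x-y|)$. To see this, observe that within the level set $\{\mu=t\}$ one can first move to a point all of whose coordinates satisfy $\|x_j\|=t$. After that, any one coordinate can be moved freely. Different levels are joined by the diagonal.

We have $\operatorname{dist}(n,\Sigma_i)=d_i(s(n))$ for a continuous function $d_i$ on $\mathbb T$. Choose finite unions of arcs $E_i$ with

$$\{d_i\le L\}\subset E_i\subset\{d_i<L+1\}.$$

Let $T$ be the set of their endpoints. These can be varied slightly, which gives the required independence. Put $D_i=A\cap s^{-1}(E_i)$, and assign to $n\in A$ the least index $i$ for which $d_A(n,D_i)$ is minimal.

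This minimal distance is at most $R=L(2\gamma\rho+L)$. For large $\rho$ we have $R+L+1\le\rho/200$. A point with index $i$ is within $R+L+1$ of $\Sigma_i$, which gives (b). Its index depends only on which of the points $s(n)+s(\nu)$, $|\nu|\le R$, lie in $E$ and in the $E_j$. This defines $\iota$, gives (c), and shows that each $A_i$ is an arc set.

A shortest path from $n\in A_i$ to $D_i$ stays in $A_i$. Two points of $D_i$ at distance at most $2L+2$ are joined in $A$ by a path of length at most $L(2L+2)$. For large $\rho$ this path stays in $A_i$, because the other $D_j$ are far away. Finally, any two points of $D_i$ are linked by a chain of such pairs: follow a path in $\Sigma_i$ in unit steps, and replace each point by a point of $A$ within distance $L$. The length of the chain is at most linear in the distance. This proves (a). ∎

By (b), for large $\rho$ the indices of neighbors in $A$ differ by at most one. Since $A$ is connected, $A_i$ contains a neighbor of a point of $A_{i+1}$ for each $i<p-1$.

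**Lemma 7.** *There is a function $r:\mathbb Z^3\to[0,1]$ such that:*

(a) *$r(n)=\mathbf r(s(n))$ with $\mathbf r\in C(\mathbb T)$;*

(b) *$\mathbb Z^3$ is a disjoint union of networks on each of which $r$ is constant;*

(c) *from every $n$ there is a path, on which $r\ge r(n)$, to a point where $r>r(n)$.*

*Proof.* The construction resembles that of the Cantor function. At each stage $\mathbb T$ is divided into finitely many arcs. Each arc is labelled by a dyadic number or by an open dyadic interval, and $n$ carries the label of $s(n)$. Numerical labels are never changed. Initially the whole circle is labelled $(0,1)$. We maintain three properties.

(I) At each jump of the labelling, the two labels are an interval and one of its endpoints.

(II) Jumps in the same coset separate the same two labels. Representatives of the cosets containing jumps are, together with $1,\alpha_1,\alpha_2,\alpha_3$, linearly independent over $\mathbb Q$.

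(III) The lattice points with a given interval label $(a,b)$ form a network. If $b<1$, this network contains a neighbor of a point labelled $b$.

*Refining a label.* Let $E$ be the set labelled $(a,b)$, let $A=s^{-1}(E)$, and let $c=(a+b)/2$. By (I), each endpoint of $E$ borders on the label $a$ or on the label $b$. By (II), the alternative is the same throughout a coset.

Apply Kronecker's theorem to the $\alpha_j$ and one endpoint from each coset. For large $\rho$, it provides $k$ and $M$ as in Lemma 6 such that

$$\mu(tk)\le\tfrac1{100}\ \text{ at endpoints $t$ bordering on }a,\qquad \mu(tk)\ge\tfrac{49}{100}\ \text{ at those bordering on }b .$$

(The other endpoints in a coset differ from the chosen one by $s(\nu)$, with $\nu$ in a fixed finite set, and $M\nu\to0$ as $\rho\to\infty$.)

Apply Lemma 6 with $T$ independent of the existing jumps. Take $p=5$ if $b<1$ and $p=4$ if $b=1$. Give the indices $0,\dots,p-1$ the respective labels

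$$a,\quad(a,c),\quad c,\quad(c,b),\quad b,$$

the last being omitted when $b=1$.

Let $t'=t+s(\nu)$ with $|M\nu|\le\frac1{100}$. By Lemma 6(b), an index $i$ can occur arbitrarily near $t'$ only if $J_i$ is within $\frac2{100}$ of $\mu(tk)$. If $t\in\partial E$ borders on $a$, this forces $i=0$. If it borders on $b$, it forces $i=4$. Hence no jump remains in the cosets that meet $\partial E$. If $t\in T$, at most two consecutive indices are possible, and they depend only on $t$. Thus (I) and (II) persist. So does (III), by Lemma 6(a) and the observation after its proof.

We also arrange that, when $b<1$, the set $A_4$ contains a neighbor of a point previously labelled $b$. Such neighbors form a nonempty arc set in $A$, by (III). For large $\rho$, one of them has $Mn$ close to $(\frac12,\frac12,\frac12)$, and so lies in $A_4$.

*The limit.* In round $j$, refine one after another all the interval labels present at the start of the round. Take $\rho$ so large that the points $n\in A$ with $|n|\le j$ fall in $A_0$. Then every $n$ eventually receives a numerical label, which we call $r(n)$. This gives (b).

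The value $r(n)$ lies in the closure of every earlier label of $n$. By (I), after round $j$ the values of $r$ over two adjacent arcs differ by at most $2^{-j}$. So $r$ is a uniformly continuous function of $s(n)$, which gives (a).

To prove (c), consider the refinement at which $n$ received its number.

- If $n\in A_0$, use that $A$ is connected, $r\ge a$ on $A$, and $r=c$ on $A_2$.
- If $n\in A_2$, use that $A_2\cup A_3$ is connected and $r\ge c$ there. The later refinement of $A_3$ produces a value greater than $c$.
- If $n\in A_4$, move within $A_4$ to a neighbor of a point labelled $b$ earlier, and use induction. ∎

By (b), $r$ is repetitive.

**Lemma 8.** *There are repetitive maps $\sigma,\pi:\mathbb Z^3\to\mathbb Z^3$, each sending every point to a neighbor and having no periodic orbit, such that for every $n$:*

(a) *$r(\sigma(n))\ge r(n)$, and $r(\sigma^j(n))>r(n)$ for some $j$;*

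(b) *$r(\pi(n))=r(n)$, and only finitely many points are mapped to $n$ by iterates of $\pi$.*

*Proof.* We break ties by a fixed ordering of the six directions. Let $\sigma(n)$ be the first step of a shortest path as in Lemma 7(c). This gives (a).

Let $A^0$ be one of the networks in Lemma 7(b). For large $\rho$, the class with index $p-1$ in Lemma 6 avoids any given finite set. So there are networks $A^0\supset A^1\supset\cdots$ with empty intersection.

For $n\in A^j\setminus A^{j+1}$, let $\pi(n)$ be the first step of a shortest path in $A^j$ from $n$ to $A^{j+1}$. The lengths of these paths are bounded by a constant $R_j$. Thus $\pi$ is repetitive and has no periodic orbit. All points mapped to this $n$ by iterates of $\pi$ lie within $R_0+\dots+R_j$ of it. ∎

### 4.3. Passing to $\mathbb R^3$

If $a\in C(\mathbb T)$ and $b\in C_c^\infty(\mathbb R^3)$, then

$$\sum_{n\in\mathbb Z^3}a(s(n))\,b(x-n)\in\mathcal Q. \tag{1}$$

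Indeed, this is the value at $\theta=\alpha\cdot x$ of the continuous $\mathbb Z^4$-periodic function $\sum_n a(\theta-\alpha\cdot(x-n))\,b(x-n)$, and the derivatives have the same form. Also, $\mathcal Q$ is closed under uniform convergence of all derivatives, because the points $(x,\alpha\cdot x)$ are dense in $\mathbb T^4$.

By a *forest* we mean a locally finite graph in $\mathbb R^3$, without cycles, whose edges are smooth compact arcs. It is oriented so that exactly one edge leaves each vertex and each edge is preceded by only finitely many edges.

**Lemma 9.** *There are a function $F\in\mathcal Q$, a smooth vector field $Y$ and a forest $\Gamma$, all repetitive, such that:*

(a) *$Y\cdot\nabla F\ge0$ everywhere;*

(b) *$\Gamma$ lies in the interior $U$ of $\{\nabla F=0\}$;*

(c) *every point outside $\Gamma$ is joined to a point where $Y\cdot\nabla F>0$ by a forward or backward orbit segment of $Y$ that misses $\Gamma$.*

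*Proof.* **The function.** With $c_i=\cos2\pi x_i$, put

$$Q=c_1+c_2+c_3-c_1c_2c_3,\qquad Y_0=-(\sin2\pi x_1,\sin2\pi x_2,\sin2\pi x_3).$$

Then

$$Y_0\cdot\nabla Q=2\pi\sum_i\sin^2(2\pi x_i)\,(1-c_jc_l),\qquad\{i,j,l\}=\{1,2,3\}.$$

This is positive except on two sets. One is the grid $\{\mu=0\}$ of lattice edges, where $Q=2$. The other is its translate $\{\mu=\frac12\}$ by $e=(\frac12,\frac12,\frac12)$, where $Q=-2$. Hence $|Q|<2$ elsewhere. Translation by $e$ changes the signs of $Q$ and $Y_0$. Along $Y_0$, each $\|x_i\|$, and hence $\mu$, obeys the equation $\dot\xi=-\sin2\pi\xi$.

Choose $q<2$ such that $P=\{Q\ge q\}\subset\{\mu<\frac1{20}\}$. Let $H=\Theta(Q)$, where $\Theta$ is smooth and odd, $\Theta'>0$ on $(-q,q)$, and $\Theta'=0$ elsewhere.

Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,\frac15]$ and to $1$ on $[\frac25,\infty)$, with $\vartheta'>0$ in between. For $\mu(x)<\frac1{10}$ and $|x-n|<\frac35$ set

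$$w(x)=r(n)-\sum_{v=\pm e_i}\big(r(n)-r(n+v)\big)^+\,\vartheta\big((x-n)\cdot v\big).$$

Where the definitions for two points $n,n'$ overlap, these points are neighbors and both formulas give $\min(r(n),r(n'))$. We have $Y_0\cdot\nabla w\ge0$. The inequality is strict on the *ramps*, where $\frac15<(x-n)\cdot v<\frac25$ and $r(n+v)<r(n)$.

Let $\zeta$ be a smooth periodic cutoff supported in $\{\mu<\frac1{10}\}$ and equal to $1$ on $\{\mu\le\frac1{20}\}$. Put $W=\zeta w$ and

$$F(x)=H(x)+\varepsilon W(x)-\varepsilon W(x-e).$$

A periodic partition of unity expresses $W$ as a finite sum of functions of the form (1). So $F\in\mathcal Q$, and $F$ is repetitive. On $\{\frac1{20}\le\mu\le\frac9{20}\}$ the function $Y_0\cdot\nabla H$ has a positive lower bound. Hence, for small $\varepsilon>0$, we have $Y_0\cdot\nabla F\ge0$ everywhere. The inequality is strict outside $P\cup(P+e)$ and on the ramps in $P$.

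**The vector field.** Fix $\eta>0$ with $\{\mu\le\eta\}\subset\operatorname{int}P$. For each $n$ put $v=\sigma(n)-n$, and use coordinates $x=n+tv+y$ with $y\perp v$. Let

$$V_n(x)=2\beta(t)\beta_1(y)\,v,$$

where $\beta,\beta_1\ge0$ are fixed smooth functions. We take $\beta=1$ on $[0,\frac12]$, with support in $(-\frac\eta2,\frac12+\frac\eta2)$. We take $\beta_1(0)=1$, with support in $\{|y|<\frac\eta2\}$. Set

$$V=\sum_nV_n,\qquad Y(x)=Y_0(x)+V(x)-V(x-e).$$

Since $r(\sigma(n))\ge r(n)$, the function $F$ is constant near the support of $V_n$. The same holds near its translate by $e$. Thus $Y\cdot\nabla F=Y_0\cdot\nabla F$, which proves (a).

For $\mu(x)<\frac1{10}$ we have $F(x+e)=-F(x)$ and $Y(x+e)=-Y(x)$. It therefore suffices to construct a forest $\Gamma^+\subset\{\mu\le\eta\}$ that satisfies (b), and satisfies (c) for points of $P$ with orbit segments in $\{\mu\le\frac1{20}\}$. We then take $\Gamma=\Gamma^+\cup(\Gamma^++e)$.

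**The forest.** Let $d=(\eta,\eta,\eta)$. Begin with all the segments from $n+d$ to $\pi(n)+d$.

Call a lattice edge $[n,n+e_i]$ *idle* if it is not of the form $[n',\sigma(n')]$. Let $z$ be the midpoint of an idle edge. The point $z'=z+\eta(e_j+e_l)$ lies on the shifted edge $[n+d,n+e_i+d]$. Add the *spur* from $z$ to $z'$. If the shifted edge is already present, subdivide it at $z'$. If not, add the segment from $z'$ to $n'+d$, where $n'\in\{n,n+e_i\}$ has the smaller value of $r$ (take $n'=n$ in case of a tie).

By Lemma 8(b), the result is a repetitive forest $\Gamma^+$. The function $w$ is constant near each of its segments, which proves (b). Apart from the spurs, $\Gamma^+$ lies in $\{\mu=\eta\}$.

**The orbits.** Let $x\in P\setminus\Gamma^+$. There are three cases.

*Case 1: $\mu(x)\ge\eta$.* The backward orbit is an orbit of $Y_0$ along which $\mu$ increases strictly. It leaves $P$ without meeting $\Gamma^+$.

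*Case 2: $\mu(x)<\eta$, and $x$ lies in the square $\{z+y:y\perp e_i,\ |y|\le\frac1{20}\}$ bisecting an idle edge.* On this square $Y=Y_0$ is tangent to the square. The square meets $\Gamma^+$ only in the spur, which contains $z$ and is forward invariant. So the backward orbit of $x$ avoids the spur and reaches the boundary of the square, which lies outside $P$.

*Case 3: all other points.* In the coordinates used for $V_n$, let

$$\Pi_n=\{n+tv+y:\ -\tfrac12<t<1-\eta,\ |y|<\tfrac12\}\cap\{\mu<\eta\}.$$

These sets miss $\Gamma^+$, and $x$ lies in some $\Pi_n$ with $t\le\frac12$. The set $\{\mu<\eta\}$ is forward invariant, since $V$ is supported in $\{\mu<\frac\eta2\}$.

As $\sigma^2(n)\ne n$, the only terms of $V$ other than $V_n$ that act in $\Pi_n$ are the $V_{n'}$ with $\sigma(n')=n$. These point towards $n$ and act only near the midpoint of $[n',n]$. Hence in $\Pi_n$ each component of $y$ satisfies

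$$\tfrac{d}{d\tau}|y_j|\le-\sin2\pi|y_j|,\qquad\text{and}\qquad \tfrac{dt}{d\tau}\ge-\sin2\pi t+2\beta(t)\beta_1(y).$$

The last expression is positive for $t<0$. When $y=0$ it is positive for all $t\in(-\frac12,1)$. If the forward orbit stayed in $\Pi_n$, then $y\to0$, and $t$ would eventually increase at a rate bounded away from zero, which is impossible.

So the orbit leaves $\Pi_n$ through $t=1-\eta$, at a point of $\Pi_{\sigma(n)}$ to which the same argument applies. If $r(\sigma(n))>r(n)$, it has crossed a ramp on the way. By Lemma 8(a), this happens after finitely many steps. ∎

### 4.4. Proof of Theorem 2

Let $F,Y,\Gamma,U$ be as in Lemma 9, and put $\omega=Y\cdot\nabla F\ge0$. Let $B_j$ be the closed ball of radius $j$ about $0$. For small $\varepsilon>0$ outside $s(\mathbb Z^3)$, let $N_\varepsilon=\{n:\|s(n)\|<\varepsilon\}$. This is an arc set, and the minimal distance between its points tends to infinity as $\varepsilon\to0$.

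Starting from $X_0=Y$, $\Gamma_0=\Gamma$ and $C_0=\emptyset$, we construct objects with the following properties for $j\ge1$.

(i) The smooth vector field $X_j$ and the forest $\Gamma_j\subset U$ are repetitive. They satisfy $X_j\cdot\nabla F=\omega$ and Lemma 9(c).

(ii) The set $C_j$ is closed and repetitive, contains $C_{j-1}\cup B_j$, and misses $\Gamma_j$. Moreover $X_j=X_{j-1}$ on $C_{j-1}$.

(iii) The function $g_j\in\mathcal Q$ is supported in $C_j$. It satisfies $X_j\cdot\nabla(F+g_j)\ge0$ everywhere, with strict inequality on $B_j$.

**Step 1: pushing the forest out of $B_j$.** Put $U'=U\setminus C_{j-1}$. We use an elementary observation. Let $K$ be closed, let $O\supset K$ be open, and let $a\subset U'$ be a smooth compact arc meeting $K$ only at its terminal point. Then there is a diffeomorphism $\psi$, compactly supported in $U'\setminus K$, with $\psi(a)\subset O$. Indeed, take a vector field with such support that is tangent to $a$ and points towards the terminal point, and that vanishes on $a$ only along a short terminal subarc contained in $O$. Then follow its flow for a long time.

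The edges of $\Gamma_{j-1}$ that meet $B_j$, together with all their predecessors, form a finite list $a_1,\dots,a_l$. Order it so that successors come first. Let $K_0$ be the union of the other edges, and put $K_i=K_{i-1}\cup a_i$. Then $a_i$ meets $K_{i-1}$ only at its terminal point.

Starting from $O_0=\mathbb R^3\setminus B_j\supset K_0$, apply the observation to $K_{i-1},O_{i-1},a_i$. This gives $\psi_i$ such that $O_i=\psi_i^{-1}(O_{i-1})\supset K_i$. The composition $\psi=\psi_1\circ\dots\circ\psi_l$ has compact support $S\subset U'$, and $\psi(\Gamma_{j-1})$ misses $B_j$.

Since $U'$ is repetitive, for small $\varepsilon$ the sets $S+n$, $n\in N_\varepsilon$, all lie in $U'$. We may also assume that the sets $(S\cup B_j)+n$ are pairwise disjoint. Let $\Psi(x)=\psi(x-n)+n$ on $S+n$ for $n\in N_\varepsilon$, and let $\Psi$ be the identity elsewhere. This is a repetitive diffeomorphism supported in $U'$. Put

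$$X_j=\Psi_*X_{j-1},\qquad\Gamma_j=\Psi(\Gamma_{j-1}).$$

Since $\nabla F=0$ in $U$, property (i) holds. Also $X_j=X_{j-1}$ on $C_{j-1}$, and $\Gamma_j$ misses $C_{j-1}\cup B_j$.

**Step 2: making $F$ strictly increasing on $B_j$.** Let $x\in B_j$ with $\omega(x)=0$. By (i), an orbit segment of $X_j$ missing $\Gamma_j$ joins $x$ to a point $x'$ with $\omega(x')>0$. The orbit is neither stationary nor periodic, since $F$ is nondecreasing along it and strictly increasing at $x'$. So the segment has a flow-box neighborhood disjoint from $\Gamma_j$, with coordinates $(t,y)$ in which $X_j=\partial_t$ and the segment lies in $\{y=0\}$.

In this box take a compactly supported function $a(t)b(y)$. Here $b\ge0$ has small support and $b(0)>0$. The derivative $a'$ is a small bump at $x$ minus a bump of equal integral at $x'$. The derivative of $ab$ along $X_j$ is positive at $x$, and is nonnegative outside a compact subset of $\{\omega>0\}$.

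The set $B_j\cap\{\omega=0\}$ is compact. A small multiple of a finite sum of such functions therefore gives $g\in C_c^\infty(\mathbb R^3\setminus\Gamma_j)$ with

$$X_j\cdot\nabla g\ge-\tfrac12\omega\ \text{ everywhere},\qquad X_j\cdot\nabla g>0\ \text{ on }B_j\cap\{\omega=0\}.$$

Let $D=B_j\cup\operatorname{supp}g$. Choose $\varepsilon$ so small that the sets $D+n$, $n\in N_\varepsilon$, are pairwise disjoint, and that translation by each such $n$ preserves $X_j$, $\omega$ and $\Gamma_j$ on $D$. Take a continuous $\chi:\mathbb T\to[0,1]$ supported in $(-\varepsilon,\varepsilon)$ with $\chi(0)=1$. Set

$$g_j(x)=\sum_n\chi(s(n))\,g(x-n),\qquad C_j=C_{j-1}\cup(D+N_\varepsilon).$$

Then $g_j\in\mathcal Q$ by (1), and (ii) and (iii) hold.

**Step 3: conclusion.** By (ii), there is a vector field $X$ on $\mathbb R^3$ equal to $X_j$ on each $C_j$. It satisfies $X\cdot\nabla F=\omega$. Since $g_j$ is supported in $C_j$, we also have $X\cdot\nabla g_j=X_j\cdot\nabla g_j$ everywhere.

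Choose $\varepsilon_j>0$ with $\sum_j\varepsilon_j\le1$ and $\varepsilon_j\|g_j\|_{C^j}\le2^{-j}$. Then

$$G=F+\sum_j\varepsilon_jg_j$$

belongs to $\mathcal Q$, and

$$X\cdot\nabla G=\Big(1-\sum_j\varepsilon_j\Big)\omega+\sum_j\varepsilon_j\,X_j\cdot\nabla(F+g_j).$$

All terms on the right are nonnegative, and the $j$-th term of the last sum is positive on $B_j$. Hence $\nabla G$ vanishes nowhere. ∎
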